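# THE COST OF OMITTING THE FEASIBLE SET IN TSENG-TYPE SUBGRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

*Li, Zhu and Postolache solve variational inequalities with a Minty solution by a Tseng step followed by a projection, either onto all stored half-spaces or onto the farthest one. The feasible set $C$ is left out of this projection. We study the worst-case number of iterations needed to reach residual $\varepsilon$, for Lipschitz mappings on a fixed convex body $C\subset\mathbb R^n$, $n\ge4$. The trial step is constant and the relaxation parameters lie in the usual range for Tseng's method. For every such body, the diameters of its caps determine this number for the first method, up to a factor $O(\log\log(1/\varepsilon))$. The order is exactly $\varepsilon^{-1}\log(1/\varepsilon)$ on a Euclidean ball, $\varepsilon^{-2+2/p}$ on an $\ell_p$ ball with $2<p<\infty$, and $\varepsilon^{-2}$ on every body that is not strictly convex. On no body is it as low as the order $\varepsilon^{-1}$ obtained by keeping $C$. When the Lipschitz bound is sufficiently large, the first method has a smaller order than the second if and only if $C$ is strictly convex.*

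**Keywords:** Variational inequalities, Minty solution, Tseng's method, lower bound, convex body, self-contracted sequence.

**MSC2020:** 65K15, 90C60, 52A20.

## 1. Introduction

Let $C\subset\mathbb R^n$ be a convex body, that is, a compact convex set with nonempty interior, and let $\Gamma:\mathbb R^n\to\mathbb R^n$ be Lipschitz continuous. We look for $u\in C$ with

$$\langle\Gamma(u),x-u\rangle\ge0,\qquad\forall x\in C.\tag{1}$$

In place of monotonicity, we assume that the set of Minty solutions

$$S_D=\{u\in C:\ \langle\Gamma(x),x-u\rangle\ge0\ \ \forall x\in C\}$$

is nonempty. Each point $\vartheta\in C$ then gives a half-space $\{x:\langle\Gamma(\vartheta),x-\vartheta\rangle\le0\}$ containing $S_D$.

In 2015, Ye and He [2] obtained a convergent method by storing such half-spaces and projecting onto their intersection with $C$. Later methods [3], [4] select one stored half-space at each iteration. In 2023, Li, Zhu and Postolache [1] combined these ideas with the relaxed Tseng step [5], [6], and removed $C$ from the projection region to make the projection cheaper. Their first algorithm uses all stored half-spaces, and their second uses the farthest one. They left open which of the two is more efficient.

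The best bound we know for these algorithms is $O(\varepsilon^{-2})$ iterations for residual $\varepsilon$. It follows from the estimates in [1], as it does for extragradient methods [7], [8]. We know of no earlier lower bound for them.

We show that the room for improvement depends on the shape of $C$. Let $\omega(\tau)$ be the largest diameter of a cap of $C$ of depth $\tau$. For $n\ge4$ and the parameters specified in Algorithm 3.1 below, the worst-case iteration count $N_A(\varepsilon)$ of the first algorithm satisfies

$$\frac1\varepsilon\sup_{\tau\ge\varepsilon}\frac{\omega(\tau)^2}{\tau}\Big(1+\log\frac\tau\varepsilon\Big)\ \lesssim\ N_A(\varepsilon)\ \lesssim\ \frac1\varepsilon\int_\varepsilon^\infty\frac{\omega(\tau)^2}{\tau^2}\,d\tau .\tag{2}$$

No smoothness of $C$ is assumed, and the two sides differ by at most a factor $O(\log\log(1/\varepsilon))$. If $C$ is kept in the projection region, the order is $\varepsilon^{-1}$. Thus omitting $C$ always costs an unbounded factor, whose order lies between $\log(1/\varepsilon)$ and $1/\varepsilon$. The lower bound comes from a mapping whose iterates follow a thin helix just outside $C$, where they violate none of the stored half-spaces.

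The upper bound uses the length theorem for self-contracted curves [10], [11]. That theorem has been applied to convex minimization algorithms in [11], [12], [13]. Our iterates need not be self-contracted, and we repair this by adding a coordinate. We recall a similar lifting from work of Sarkar and Sinha on constrained online convex optimization, and claim no novelty for the device itself. Rates that depend on the curvature of the feasible set are known for Frank–Wolfe methods [14]. Our lower bounds concern the algorithms of [1]. They are not oracle lower bounds, since an ellipsoid method solves (1) in time polynomial in $n$ and $\log(1/\varepsilon)$ [9].

Section 2 contains the geometric tools. Section 3 proves (2) and then compares the two algorithms. Section 4 gives examples.

## 2. Preliminaries

Throughout, $n\ge2$, $\mathbb B$ is the closed Euclidean unit ball, $D=\operatorname{diam}C$, and $o+R\mathbb B$ is a largest ball in $C$. We put $x_+=\max\{x,0\}$. For a unit vector $\nu$ and $\tau\ge0$, the set

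$$\{x\in C:\ \langle\nu,x\rangle\ge\max_{x'\in C}\langle\nu,x'\rangle-\tau\}$$

is a *cap of depth* $\tau$. The largest diameter $\omega(\tau)$ of such a cap is attained, by compactness. The function $\omega$ is nondecreasing and bounded by $D$. We write

$$J(\varepsilon)=\int_\varepsilon^\infty\frac{\omega(\tau)^2}{\tau^2}\,d\tau,\qquad \Phi(\varepsilon)=\sup_{\tau\ge\varepsilon}\frac{\omega(\tau)^2}{\tau}\Big(1+\log\frac\tau\varepsilon\Big).$$

The body $C$ is *strictly convex* if its boundary contains no segment.

**Lemma 2.1** ([11]; see also [10]). *There is a constant $K(n)$ such that, whenever $x_1,\dots,x_N\in\mathbb R^n$ satisfy $\|x_{l+1}-x_m\|\le\|x_l-x_m\|$ for all $l<m$,*

$$\sum_{l<N}\|x_{l+1}-x_l\|\le K(n)\operatorname{diam}\{x_1,\dots,x_N\}.$$

**Lemma 2.2.** (a) *For $0<\tau\le R$ we have $\omega(\tau)\ge\sqrt{R\tau}$.*

(b) *$C$ is strictly convex if and only if $\omega(\tau)\to0$ as $\tau\to0$.*

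*Proof.* The ball $o+R\mathbb B$ touches $\partial C$. The cap of $C$ defined by the common normal contains a cap of this ball of diameter $2\sqrt{2R\tau-\tau^2}$, which gives (a).

A segment in $\partial C$ lies in a cap of depth zero. Conversely, if $\inf_{\tau>0}\omega(\tau)>0$, compactness gives two distinct points in a cap of depth zero. This proves (b). □

We call Cartesian coordinates $(s,y,t)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$ *adapted* if $0\in C\subset\{t\le0\}$. In such coordinates, the function

$$f(s,y)=\sup\{t:(s,y,t)\in C\}\in[-\infty,0]$$

is concave. We write its supergradients as $\xi=(\xi_s,\xi_y)$. The next lemma turns a long cap into a nearly flat piece of the boundary.

**Lemma 2.3.** *Let $n\ge3$. There are $K_0\ge1$ and $\tau_0>0$, depending only on $C$, such that for $0<\tau\le\tau_0$ we have $\omega(\tau)\ge\tau$ and the following holds in suitable adapted coordinates. If*

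$$0<\mu:=\frac{|s|}{\omega(\tau)}+\frac{\|y\|}{\tau}\le\frac1{2K_0},$$

*then $f$ is finite near $(s,y)$, and every supergradient at $(s,y)$ satisfies*

$$|\xi_s|\le\frac{4K_0\tau\mu}{\omega(\tau)},\qquad\|\xi_y\|\le4K_0\mu .$$

*Proof.* Put $K_1=1+D/R$ and $K_0=2050K_1^3$. By Lemma 2.2(a), we can choose $\tau_0\le R/2$ so that $\omega:=\omega(\tau)\ge16K_1\tau$ for $\tau\le\tau_0$.

Take a segment of length $\omega$ in a cap of depth $\tau$, with midpoint $m$ and unit direction $e$. Let $x_0=(1-\tau/R)m+(\tau/R)o$. By convexity,

$$x_0+[-\omega/4,\omega/4]e+\tau\mathbb B\subset C.\tag{3}$$

Also, $x_0$ is within distance $K_1\tau$ of the supporting hyperplane that defines the cap.

Let $E$ be the centered ellipsoid with semiaxis $\omega/(8K_1)$ along $e$ and all other semiaxes equal to $\tau$. Let $\chi$ be the largest number with $x_0+\chi E\subset C$. By (3) and $E\supset\tau\mathbb B$, we have $1\le\chi\le K_1$. Let $\bar x$ be a point where this ellipsoid touches $\partial C$, let $\nu$ be the common outer unit normal, and put $d=\langle\nu,\bar x-x_0\rangle>0$. From (3) and the shape of $E$,

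$$\tfrac\omega4|\langle\nu,e\rangle|\le d\le\tfrac\omega8|\langle\nu,e\rangle|+K_1\tau .$$

Hence $|\langle\nu,e\rangle|\le8K_1\tau/\omega\le1/2$ and $d\le2K_1\tau$.

Take $\bar x$ as the origin and $\nu$ as the $t$-direction. As the $s$-direction take the normalized projection $e'$ of $e$ onto $\nu^\perp$. Let $\|\cdot\|_E$ be the inner product norm with unit ball $\chi E$. Then $\|x\|_E\le\|x\|/\tau$ and $\|e\|_E\le8K_1/\omega$, so $\|e'\|_E\le32K_1/\omega$. Thus $v=(s,y,0)$ satisfies $\|v\|_E\le32K_1\mu$, where $\mu=\mu(v)$ is as in the statement.

Tangency gives $\langle\bar x-x_0,x\rangle_E=\langle\nu,x\rangle/d$ for all $x$. For $\mu\le1/K_0$ and $t=K_0\tau\mu^2$ we obtain

$$\|\bar x+v-t\nu-x_0\|_E^2=1-\frac{2t}d+\|v-t\nu\|_E^2\le1-\frac{K_0}{K_1}\mu^2+2048K_1^2\mu^2+2\mu^2\le1 .$$

Therefore $f(v)\ge-K_0\tau\mu(v)^2$ whenever $\mu(v)\le1/K_0$.

Now let $\xi$ be a supergradient at $v$, where $\mu(v)=\mu\le1/(2K_0)$. For every $v'$ with $\mu(v')\le\mu$,

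$$-4K_0\tau\mu^2\le f(v+v')\le f(v)+\langle\xi,v'\rangle\le\langle\xi,v'\rangle .$$

Taking $v'$ along the $s$-axis, and then in the $y$-space, gives the two bounds. □

**Lemma 2.4.** *Let $0\in X\subset\mathbb R^n$ and let $G:X\to\mathbb R^n$ be $\ell$-Lipschitz, with $G(0)=0$ and $\langle G(x),x\rangle\ge0$ on $X$. Then $G$ has a $5\ell$-Lipschitz extension $\Gamma$ with $\langle\Gamma(x),x\rangle\ge0$ on $\mathbb R^n$.*

*Proof.* By Kirszbraun's theorem [15], $G$ extends to an $\ell$-Lipschitz map on $\mathbb R^n$. For a unit vector $e$, let $\Pi_ev=v+\langle-v,e\rangle_+e$ be the projection onto $\{v:\langle v,e\rangle\ge0\}$. Put $\Gamma(0)=0$ and $\Gamma(x)=\Pi_{x/\|x\|}G(x)$ for $x\ne0$. The Lipschitz bound follows from the nonexpansiveness of $\Pi_e$ and the inequalities

$$\|\Pi_ev-\Pi_{e'}v\|\le2\|v\|\|e-e'\|,\qquad\Big\|\frac x{\|x\|}-\frac{x'}{\|x'\|}\Big\|\le\frac{2\|x-x'\|}{\|x\|},\qquad\|G(x)\|\le\ell\|x\|.\quad\square$$

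## 3. Main results

We describe the methods in a common form.

**Algorithm 3.1**

**Step 0.** Fix $\lambda>0$, $\theta,\sigma\in(0,1)$ and a sequence $\{\beta_k\}\subset[a,b]$, where $0<a\le b<2/(1+\sigma)$. Take $u_0\in\mathbb R^n$ and $k=0$.

**Step 1.** Let $\alpha_k$ be the largest of $\lambda,\lambda\theta,\lambda\theta^2,\dots$ for which $\vartheta_k=P_C(u_k-\alpha_k\Gamma(u_k))$ satisfies

$$\alpha_k\|\Gamma(u_k)-\Gamma(\vartheta_k)\|\le\sigma r_k,\qquad r_k:=\|u_k-\vartheta_k\|.\tag{4}$$

Stop if $r_k=0$.

**Step 2.** Put $z_k=(1-\beta_k)u_k+\beta_k[\vartheta_k+\alpha_k(\Gamma(u_k)-\Gamma(\vartheta_k))]$.

**Step 3.** Put $h_k=\{x:\langle\Gamma(\vartheta_k),x-\vartheta_k\rangle\le0\}$ and $H_k=\bigcap_{j\le k}h_j$. Let $u_{k+1}$ be the projection of $z_k$ onto the set given by one of the following rules, fixed in advance:

- **(A)** the set $H_k$;
- **(F)** a set $h_j$, $j\le k$, that is farthest from $u_k$;
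- **(C)** the set $C\cap H_k$.

**Step 4.** Increase $k$ by one and repeat from Step 1.

**Remark 3.1.** Rules (A) and (F) give Algorithms 3.1 and 3.3 of [1] with a constant trial step. If $\Gamma$ is $L$-Lipschitz and $\lambda L\le\sigma$, they give the fixed-step Algorithms 3.2 and 3.4 of [1]. Rule (C) restores the projection region of [2] and serves as a benchmark. In [1] any $b<2$ is admitted, but estimate (10) there uses $\beta_k\le1$. We work in the range $b<2/(1+\sigma)$ known from [6], which includes that case.

Fix $C$, $L>0$ and the parameters in Step 0. A pair $(\Gamma,u_0)$ is *admissible* if $\Gamma$ is $L$-Lipschitz on $\mathbb R^n$, $S_D\ne\emptyset$ and $d(u_0,C)\le1$. For the three rules, let $N_A(\varepsilon)$, $N_F(\varepsilon)$ and $N_C(\varepsilon)$ be the supremum of

$$\min\{k:\ r_k\le\varepsilon\}$$

over all runs on admissible pairs. Since $\min\{\lambda,\theta\sigma/L\}\le\alpha_k\le\lambda$, inequality (3) of [1] shows that $r_k$ is comparable to the natural residual $\|u_k-P_C(u_k-\Gamma(u_k))\|$.

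The symbols $\lesssim$ and $\asymp$ refer to $\varepsilon\to0$, with constants that may depend on $n$, $C$, $L$ and the parameters. In all proofs we take $\lambda=1$, which amounts to replacing $\Gamma$ and $L$ by $\lambda\Gamma$ and $\lambda L$.

We first record the standard Fejér estimate, keeping a term that is usually discarded. The vector

$$p_k=u_k-\alpha_k\Gamma(u_k)-\vartheta_k$$

lies in the normal cone of $C$ at $\vartheta_k$, and

$$z_k=u_k-\beta_k\big(p_k+\alpha_k\Gamma(\vartheta_k)\big).\tag{5}$$

**Lemma 3.1.** *Put $c_0=a[1-\sigma^2-(b-1)_+(1+\sigma)^2]\in(0,2)$. Let $x\in H_k$, and under rule (C) let also $x\in C$. Then*

$$\|u_{k+1}-x\|^2\le\|u_k-x\|^2-c_0r_k^2-2\beta_k\langle p_k,\vartheta_k-x\rangle.\tag{6}$$

*Proof.* Put $d=p_k+\alpha_k\Gamma(\vartheta_k)$ and $v=u_k-\vartheta_k$. By (4), $\|v-d\|\le\sigma r_k$. Hence $\|d\|\le(1+\sigma)r_k$ and $2\langle d,v\rangle\ge\|d\|^2+(1-\sigma^2)r_k^2$. It follows that $2\beta_k\langle d,v\rangle-\beta_k^2\|d\|^2\ge c_0r_k^2$, so by (5),

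$$\|z_k-x\|^2\le\|u_k-x\|^2-c_0r_k^2-2\beta_k\langle d,\vartheta_k-x\rangle .$$

Since $x\in h_k$, we have $\langle d,\vartheta_k-x\rangle\ge\langle p_k,\vartheta_k-x\rangle$. The projection in Step 3 does not increase the distance to $x$. □

For $x\in C$ the last term of (6) can be dropped. This has the following routine consequences.

**Proposition 3.1.** *We have $N_A(\varepsilon)\lesssim\varepsilon^{-2}$, $N_F(\varepsilon)\lesssim\varepsilon^{-2}$ and $N_C(\varepsilon)\asymp\varepsilon^{-1}$.*

*Proof.* A point $x^*\in S_D$ lies in every $C\cap H_k$. Under each rule, (6) gives $\|u_k-x^*\|\le D+1$ and $c_0\sum r_k^2\le(D+1)^2$. This proves the first two bounds.

Under rule (C), we may take $x=u_m$ in (6) for every $m>k$. So Lemma 2.1 applies to the iterates, and $m=k+1$ gives $\|u_{k+1}-u_k\|\ge\sqrt{c_0}\,r_k$. Thus $\sum r_k$ is uniformly bounded, and $N_C(\varepsilon)\lesssim\varepsilon^{-1}$.

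For the reverse bound, take $\Gamma\equiv2\varepsilon e$ with $\|e\|=1$, and $u_0=o$. Any minimizer of $\langle e,\cdot\rangle$ on $C$ lies in $S_D$. While $\|u_k-o\|\le R-4\varepsilon$, we have $r_k=2\varepsilon$ and $u_{k+1}=u_k-2\varepsilon\max\{1,\beta_k\}e$. □

Under rule (A), later iterates may lie outside $C$, and the last term of (6) may be positive. We control it through the caps.

**Proposition 3.2.** *We have $N_A(\varepsilon)\lesssim J(\varepsilon)/\varepsilon$.*

*Proof.* Here $K$ denotes constants depending only on $n,C,a,b,\sigma$. Fix $x^*\in S_D$. The sequence $\rho_k=\|u_k-x^*\|$ is nonincreasing. Put

$$\chi=\sqrt{1-c_0/4},\qquad D_i=\chi^i(D+1),\qquad I_i=\{k:D_{i+1}<\rho_k\le D_i\}\quad(i\ge0).$$

Each $I_i$ is an interval of integers. By (6), every $k$ with $r_k>0$ belongs to one of them.

Fix $\delta>0$ and $i$. Let $k_1<\dots<k_N$ be the indices in $I_i$ with $\delta<r_k\le2\delta$, and put

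$$t_i=\inf\{\tau\ge\delta:\ \omega(\tau)\ge D_{i+1}/2\}\in[\delta,\infty].$$

We claim that

$$N\le\frac K\delta\Big(D_i+\frac{D_i^2}{t_i}\Big).\tag{7}$$

By (6), $Nc_0\delta^2\le D_i^2$. This gives (7) if $N\le1$ or $t_i=\delta$. So assume $N\ge2$ and $t_i>\delta$.

Let $k_1\le j<k_N$. Then $\rho_{j+1}>\chi\rho_j$, so (6) forces $r_j<\rho_j/2$. Hence $\|\vartheta_j-x^*\|>D_{i+1}/2$. If $p_j\ne0$, the points $\vartheta_j$ and $x^*$ lie in a common cap of depth $\tau=\langle p_j,\vartheta_j-x^*\rangle/\|p_j\|$. Thus $\max\{\tau,\delta\}\ge t_i$, which means $\tau\ge t_i$. Put $W_l=\sum_{k_1\le j<k_l}\|p_j\|$. Summing (6) with $x=x^*$ yields

$$W_N\le\frac{D_i^2}{2at_i}.\tag{8}$$

Now let $l<m\le N$ and $x=u_{k_m}$. Then $x\in H_j$ for all $j<k_m$. Also $d(x,C)\le r_{k_m}\le2\delta$, so $\langle p_j,\vartheta_j-x\rangle\ge-2\delta\|p_j\|$. Sum (6) over $k_l\le j<k_{l+1}$ and write $w=W_{l+1}-W_l$. We get

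$$\|u_{k_{l+1}}-x\|^2-\|u_{k_l}-x\|^2\le-c_0\delta^2+8\delta w\le-\frac{c_0}2\delta^2+\frac{32}{c_0}w^2 .$$

Define $X_l=(u_{k_l},\sqrt{32/c_0}\,W_l)\in\mathbb R^{n+1}$. Since $(W_m-W_l)^2\ge(W_m-W_{l+1})^2+w^2$,

$$\|X_{l+1}-X_m\|^2\le\|X_l-X_m\|^2-\frac{c_0}2\delta^2\qquad(l<m).$$

So Lemma 2.1 applies to the points $X_l$, and consecutive ones are at least $\delta\sqrt{c_0/2}$ apart. Hence $(N-1)\delta\le K(D_i+W_N)$, and (7) follows from (8).

If $t_i<\tau$, then $D_{i+1}\le2\omega(\tau)$. As the $D_i$ decrease geometrically,

$$\sum_i\frac{D_i^2}{t_i}=\int_\delta^\infty\frac1{\tau^2}\sum_{i:\,t_i<\tau}D_i^2\,d\tau\le KJ(\delta).$$

Thus at most $K(1+J(\delta))/\delta$ indices satisfy $\delta<r_k\le2\delta$. Summing over $\delta=\varepsilon,2\varepsilon,4\varepsilon,\dots$, at most $K(1+J(\varepsilon))/\varepsilon$ indices satisfy $r_k>\varepsilon$. Since $J$ is positive and nonincreasing, the result follows. □

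The next proposition is the main construction.

**Proposition 3.3.** *Let $n\ge4$. There are $\eta,c_1\in(0,1)$, depending only on $L$ and the parameters, with the following property. Let $0<\delta\le1$, $s_1\ge16s_0>0$ and $\delta s_1\le\eta s_0^2$. Suppose that, in adapted coordinates, $f$ is finite near*

$$Q=\{(s,y):\ s_0\le s\le s_1,\ \|y\|\le8\delta\},$$

*and that every supergradient at every $(s,y)\in Q$ satisfies*

$$|\xi_s|\le\delta s/s_0^2,\qquad\|\xi_y\|\le\eta.\tag{9}$$

*Then there is an admissible pair for which, under rules (A) and (F),*

$$u_{k+1}=z_k\in H_k\quad\text{and}\quad r_k>c_1\delta\qquad\text{for }0\le k\le c_1\Big(\frac{s_0}\delta\Big)^2\log\frac{s_1}{s_0}.$$

*Proof.* A dilation of the space and of the mapping preserves Lipschitz constants and slopes, so we may take $\delta=1$. Fix $\gamma\in(0,1/100]$ so small that $10\gamma\le\min\{L,\sigma\}$ and $bq^2<2$, where $q=1/\cos\gamma$. Put

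$$g=\gamma\log q,\qquad M=1+4/g,\qquad\kappa=s_0^{-2}.$$

The number $\eta$ is chosen last, sufficiently small. The constants in $O(\eta)$ depend only on $\gamma,a,b$. The hypotheses give $\kappa s_1\le\eta$, $s_0\ge16/\eta$ and $\kappa\le\eta$. They also show that $f$ is $2\eta$-Lipschitz on $Q$.

*Part 1: the mapping.* Write $y=(y',y'')\in\mathbb C\times\mathbb R^{n-4}$. For $x=(s,y',y'',t)$ define

$$\Theta(x)=\gamma\min\big\{1,\max\{0,\ |y'|-2,\ s_0+1-s\}\big\},\qquad m(x)=\frac4g+\gamma\log\max\{1,2|y'|\},$$

$$\Gamma(x)=\Big(M\kappa s,\ \big(1-qe^{i\Theta(x)}\big)y',\ \gamma y'',\ -m(x)\Big).$$

We have $|1-qe^{i\Theta}|\le\tan\gamma$. The function $\Theta$ is $\gamma$-Lipschitz and is constant where $|y'|\ge3$. So the four components of $\Gamma$ have Lipschitz constants at most $M\kappa$, $5\gamma$, $\gamma$ and $2\gamma$. For small $\eta$, $\Gamma$ is $10\gamma$-Lipschitz, and the line search always returns $\alpha_k=1$.

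For $x\in C$ we have $t\le0$, and therefore

$$\langle\Gamma(x),x\rangle\ge M\kappa s^2+(1-q\cos\Theta(x))|y'|^2 .$$

The last term vanishes if $\Theta(x)=\gamma$. Otherwise $s>s_0$ and $|y'|<3$, and the right side is at least $M-9(q-1)>0$. Hence $0\in S_D$.

Write $\hat x=(s,y)$ and $\psi(x)=t-f(\hat x)$, and define

$$\mathcal R=\{x:\ s_0\le s\le s_1/2,\quad1\le|y'|\le4,\quad\|y''\|\le1,\quad|\psi(x)-g|\le g/2\}.$$

In Parts 2 and 3 we perform Steps 1 and 2 from a point $u=(s,y',y'',t)\in\mathcal R$ with $s\ge2s_0$, using any $\beta\in[a,b]$.

*Part 2: the projection onto $C$.* Put

$$w=u-\Gamma(u),\qquad\vartheta=P_Cw=(\bar s,\bar y',\bar y'',\bar t),\qquad p=w-\vartheta .$$

We have $\|\hat w-\hat u\|\le1$, so the unit ball around $\hat w$ lies in $Q$. The height $T=\psi(w)=m(u)+\psi(u)+O(\eta)$ belongs to $(0,M]$, and $\|p\|\le T$.

A supergradient at $\hat w$ gives $\bar t\le f(\hat w)+2\eta\|\hat p\|$. Hence $p_t\ge T-2\eta\|\hat p\|>0$. From

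$$\|\hat p\|^2+(T-2\eta\|\hat p\|)^2\le T^2$$

we obtain $\|\hat p\|\le4\eta T=O(\eta)$, so $\hat\vartheta\in Q$.

Since $p$ is an outer normal at $\vartheta$ with $p_t>0$, we have $\bar t=f(\hat\vartheta)$, and $-\hat p/p_t$ is a supergradient at $\hat\vartheta$. Using (9), we conclude that

$$|p_s|\le M\kappa\bar s,\quad\bar s=s+O(\eta),\quad\bar y'=qe^{i\Theta(u)}y'+O(\eta),\quad\bar y''=(1-\gamma)y''+O(\eta).\tag{10}$$

Moreover,

$$\|u-\vartheta\|\ge t-\bar t=\psi(u)+O(\eta)>g/4.\tag{11}$$

*Part 3: the point $z=u-\beta(p+\Gamma(\vartheta))$ lies in $\mathcal R$.* We mark its coordinates by the subscript $z$. Since $s-s_z=\beta(M\kappa\bar s+p_s)$, (10) gives

$$s_0\le(1-8M\kappa)s\le s_z\le s.\tag{12}$$

Next, $y''_z=(1-\beta\gamma(1-\gamma))y''+O(\eta)$, so $\|y''_z\|\le1$. For the complex coordinate,

$$y'_z=\zeta y'+O(\eta),\qquad\zeta=1-\beta\big(1-qe^{i\Theta(\vartheta)}\big)qe^{i\Theta(u)},\qquad|\zeta-1|\le\tfrac1{40}.$$

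There are three cases.

Case 1: $1\le|y'|\le3/2$. Then $\Theta(u)=\Theta(\vartheta)=0$, and $\zeta=1+\beta q(q-1)\ge1+a(q-1)$.

Case 2: $7/2\le|y'|\le4$. Then $\Theta(u)=\Theta(\vartheta)=\gamma$. Since $qe^{i\gamma}=1+i\tan\gamma$,

$$|\zeta|^2=1-\beta(2-\beta q^2)\tan^2\gamma\le1-a(2-bq^2)\tan^2\gamma .$$

Case 3: $3/2<|y'|<7/2$. Here we only need $|\zeta-1|\le1/40$.

In each case $|\zeta y'|$ lies in a compact subinterval of $(1,4)$ that does not depend on $\eta$. Thus $1\le|y'_z|\le4$ for small $\eta$, and in particular $\hat z\in Q$.

Finally, Step 2 and (10) give

$$t_z-\bar t=(1-\beta)(t-\bar t)+\beta\big(m(\vartheta)-m(u)\big),\qquad m(\vartheta)-m(u)=\gamma\log\frac{|\bar y'|}{|y'|}=g+O(\eta).$$

The values of $f$ at $\hat u$, $\hat\vartheta$ and $\hat z$ differ by $O(\eta)$. Therefore

$$\psi(z)-g=(1-\beta)(\psi(u)-g)+O(\eta).$$

As $|1-\beta|\le\max\{1-a,b-1\}<1$, we get $|\psi(z)-g|\le g/2$. So $z\in\mathcal R$.

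*Part 4: no stored half-space is violated.* Choose $u_0\in\mathcal R$ with first coordinate $s_1/2$. Then $d(u_0,C)\le3g/2\le1$. Consider the iteration $u_{k+1}=z_k$, and put $c_1=1/(32M)<g/4$. By induction and (12), for $k\le c_1s_0^2\log(s_1/s_0)$ the point $u_k$ lies in $\mathcal R$, and its first coordinate is at least

$$\tfrac12s_1e^{-16M\kappa k}\ge\tfrac12\sqrt{s_0s_1}\ge2s_0 .$$

For these $k$ we have $z_k\in\mathcal R$, and $r_k>c_1$ by (11). It remains to show that $z_k\in h_j$ for $j\le k$, since then Step 3 leaves $z_k$ unchanged.

Write $z_k=(s,y,t)$, $\vartheta_j=(\bar s,\bar y,\bar t)$ and $\Delta=(\bar s-s)_+$. By (10) and (12), $s\le\bar s+O(\eta)$. Also $\|y\|,\|\bar y\|\le5$. Moving from $(\bar s,\bar y)$ to $(\bar s,y)$ and then to $(s,y)$, and using (9), we find

$$t-\bar t\ge\frac g2+f(s,y)-f(\bar s,\bar y)\ge\frac g2-\kappa\bar s\Delta-O(\eta).$$

The $y$-coordinates contribute at most $50\tan\gamma\le1$ to $\langle\Gamma(\vartheta_j),z_k-\vartheta_j\rangle$. Since $4/g\le m(\vartheta_j)\le M$,

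$$\langle\Gamma(\vartheta_j),z_k-\vartheta_j\rangle\le-M\kappa\bar s\Delta+1-2+M\kappa\bar s\Delta+O(\eta)=-1+O(\eta)<0.\quad\square$$

We can now prove (2).

**Theorem 3.1.** *Let $C\subset\mathbb R^n$ be any convex body with $n\ge4$, let $L>0$, and let the parameters be as in Step 0. Then*

$$\frac{J(\varepsilon)}{\varepsilon\log\log(1/\varepsilon)}\ \lesssim\ \frac{\Phi(\varepsilon)}\varepsilon\ \lesssim\ N_A(\varepsilon)\ \lesssim\ \frac{J(\varepsilon)}\varepsilon .$$

*The lower bounds also hold for $N_F(\varepsilon)$.*

*Proof.* The upper bound is Proposition 3.2. For the middle inequality, put $\delta=\varepsilon/c_1$ and

$$\phi(\tau)=\frac{\omega(\tau)^2}\tau\Big(1+\log\frac\tau\varepsilon\Big).$$

Let $\Lambda$ be a large constant, and let $\varepsilon$ be so small that $\delta\le1$ and $\Lambda\delta\le\tau_0$. For $\Lambda\delta\le\tau\le\tau_0$, use the coordinates of Lemma 2.3, write $\omega=\omega(\tau)$, and set

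$$s_0=\omega\sqrt{\frac\delta{8K_0\tau}},\qquad s_1=\frac{\eta\omega}{8K_0},\qquad\text{so that}\quad\frac{s_1}{s_0}=\eta\sqrt{\frac\tau{8K_0\delta}}.$$

We can fix $\Lambda$, independently of $\varepsilon$ and $\tau$, so that

$$s_1\ge16s_0,\qquad\log\frac{s_1}{s_0}\ge\frac14\Big(1+\log\frac\tau\varepsilon\Big),\qquad\frac{8\delta}\tau\le\frac{s_0}\omega .$$

On $Q$, the quantity $\mu$ of Lemma 2.3 then satisfies $\mu\le2s/\omega\le\eta/(4K_0)$. That lemma gives

$$|\xi_s|\le8K_0\tau s/\omega^2=\delta s/s_0^2,\qquad\|\xi_y\|\le\eta .$$

Also $\delta s_1/s_0^2=\eta\tau/\omega\le\eta$. By Proposition 3.3, both $N_A(\varepsilon)$ and $N_F(\varepsilon)$ are at least

$$c_1\Big(\frac{s_0}\delta\Big)^2\log\frac{s_1}{s_0}\ge\frac{c_1^2}{32K_0}\,\frac{\phi(\tau)}\varepsilon .$$

The remaining values of $\tau$ only affect the constant. For $\varepsilon\le\tau\le\Lambda\delta$, monotonicity of $\omega$ gives $\phi(\tau)\le(\Lambda/c_1)\phi(\Lambda\delta)$. For $\tau\ge\tau_0$ we have $\phi(\tau)\le(D/\omega(\tau_0))^2\phi(\tau_0)$, because $(1+\log(\tau/\varepsilon))/\tau$ decreases on $[\varepsilon,\infty)$. This proves the middle inequality for both rules.

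For the first inequality,

$$J(\varepsilon)\le\Phi(\varepsilon)\int_\varepsilon^1\frac{d\tau}{\tau(1+\log(\tau/\varepsilon))}+D^2=\Phi(\varepsilon)\log\Big(1+\log\frac1\varepsilon\Big)+D^2 .$$

The term $D^2$ is absorbed, since $\Phi(\varepsilon)\ge\omega(1)^2\log(1/\varepsilon)$. □

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the following hold.*

(a) *For every $C$, $N_A(\varepsilon)\gtrsim\varepsilon^{-1}\log(1/\varepsilon)$. Hence $N_A(\varepsilon)/N_C(\varepsilon)\to\infty$.*

(b) *If $\omega(\tau)\asymp\tau^{1/2}$ as $\tau\to0$, then $N_A(\varepsilon)\asymp\varepsilon^{-1}\log(1/\varepsilon)$. If $\omega(\tau)\asymp\tau^{1/p}$ with $2<p<\infty$, then $N_A(\varepsilon)\asymp\varepsilon^{-2+2/p}$.*

(c) *If $C$ is strictly convex, then $N_A(\varepsilon)=o(\varepsilon^{-2})$. Otherwise $N_A(\varepsilon)\asymp N_F(\varepsilon)\asymp\varepsilon^{-2}$.*

*Proof.* Taking $\tau=1$ and $\tau=\varepsilon$ gives $\Phi(\varepsilon)\gtrsim\log(1/\varepsilon)$ and $\Phi(\varepsilon)\ge\omega(\varepsilon)^2/\varepsilon$. With Lemma 2.2(b), this yields all the lower bounds. The upper bounds follow from Proposition 3.1 and from evaluating $J$. In particular, if $C$ is strictly convex, then $\varepsilon J(\varepsilon)=\int_1^\infty\omega(\varepsilon x)^2x^{-2}dx\to0$ by dominated convergence. □

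We turn to the second algorithm. For large $L$ it gains nothing from the shape of $C$, because it can be forced into the classical zigzag of alternating projections in the interior. Put

$$b'=\max\{1,b\},\qquad B=\frac2{2-b'},\qquad L_0=\frac{20B}\sigma .$$

**Proposition 3.4.** *If $n\ge3$ and $\lambda L\ge L_0$, then $N_F(\varepsilon)\asymp\varepsilon^{-2}$ for every convex body $C\subset\mathbb R^n$.*

*Proof.* By Proposition 3.1, only the lower bound is needed. Take $o=0$ and $\varrho=R/2$, and define a small angle $\varphi$ by $\varrho\sin\varphi=\varepsilon$. Put $\nu_\pm=\sin\varphi\,e_1\pm\cos\varphi\,e_2$ and $l_\pm(x)=\langle\nu_\pm,x\rangle$, so that $l_++l_-=2x_1\sin\varphi$. Define

$$U_\pm=\{x\in\operatorname{span}(e_1,e_2):\ \varrho/2\le x_1\le\varrho,\ \ l_\mp(x)\le0,\ \ l_\pm(x)\le B\varepsilon\},$$

$$V_\pm=\{x-l_\pm(x)(\nu_\pm\mp\sigma e_3):\ x\in U_\pm\}.$$

On $U_\pm$ we have $l_\pm\ge\varepsilon$. On $V_\pm$ we have $l_\pm=0$ and $\sigma\varepsilon\le\pm x_3\le\sigma B\varepsilon$. So the five sets $U_\pm$, $V_\pm$, $\{0\}$ are at mutual distance at least $\sigma\varepsilon$. They lie within $O(\varepsilon)$ of the segment $[0,\varrho]e_1$, hence in $C$ for small $\varepsilon$. Set

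$$G(0)=0,\qquad G(x)=l_\pm(x)(\nu_\pm\mp\sigma e_3)\ \text{ on }U_\pm,\qquad G(x)=\sigma^{-1}|x_3|\nu_\pm\ \text{ on }V_\pm .$$

On each set $G$ is $2/\sigma$-Lipschitz, $\|G\|\le2B\varepsilon$ and $\langle G(x),x\rangle\ge0$. Thus $G$ is $4B/\sigma$-Lipschitz on the union. Lemma 2.4 extends it to an $L_0$-Lipschitz mapping $\Gamma$ with $0\in S_D$.

Start at $u_0=\varrho(e_1+\tan\varphi\,e_2)\in U_+$. Suppose that $u_k\in U_+$ and that every earlier half-space is $\{l_+\le0\}$ or $\{l_-\le0\}$. The case $u_k\in U_-$ is symmetric. Put $l=l_+(u_k)$. The unit trial step gives $\vartheta_k\in V_+$, with

$$\Gamma(\vartheta_k)=l\nu_+,\qquad\|\Gamma(u_k)-\Gamma(\vartheta_k)\|=\sigma l,\qquad r_k=l\sqrt{1+\sigma^2}>\varepsilon .$$

So the step is accepted and $h_k=\{l_+\le0\}$. As $u_k\in\{l_-\le0\}$, rule (F) selects $\{l_+\le0\}$. Hence $u_{k+1}=u_k-\max\{1,\beta_k\}\,l\nu_+$.

The first coordinate decreases, by at most $2B\varepsilon^2/\varrho$. Moreover,

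$$l_+(u_{k+1})\le0,\qquad l_-(u_{k+1})\le2\varepsilon+(b'-1)B\varepsilon=B\varepsilon .$$

Thus $u_{k+1}\in U_-$ as long as its first coordinate is at least $\varrho/2$. It follows that $r_k>\varepsilon$ for all $k\le\varrho^2/(4B\varepsilon^2)$. □

Corollary 3.1(c) and Proposition 3.4 together answer the question of [1] in terms of worst-case iteration counts.

**Theorem 3.2.** *Let $C\subset\mathbb R^n$ be a convex body with $n\ge4$, let the parameters be as in Step 0, and let $\lambda L\ge L_0$. If $C$ is strictly convex, then $N_A(\varepsilon)=o(N_F(\varepsilon))$. If it is not, then $N_A(\varepsilon)\asymp N_F(\varepsilon)$.*

## 4. Examples

**Example 4.1.** Let $C$ be the unit ball of $\ell_p^n$, $n\ge4$. For $p=1$ and $p=\infty$ it is not strictly convex. Let $1<p<\infty$ and $\bar p=\max\{2,p\}$. Uniform convexity [16] gives $c>0$ with

$$1-\|(x+x')/2\|_p\ge c\|x-x'\|^{\bar p}\qquad(x,x'\in C).$$

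Every point of a cap of depth $\tau$ has $\ell_p$ norm at least $1-\tau/R$. Hence $\omega(\tau)\lesssim\tau^{1/\bar p}$. The reverse bound follows from Lemma 2.2(a) if $p\le2$, and from the points $(1-\tau,\pm\tau^{1/p},0,\dots,0)\in C$ if $p>2$. This gives Table 1.

**Table 1.** Exact worst-case orders for $n\ge4$. Entries marked † assume $\lambda L\ge L_0$.

| Feasible set | Rule (C) | Rule (A) | Rule (F) |
|---|---|---|---|
| $\ell_p$ ball, $1<p\le2$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}\log(1/\varepsilon)$ | $\varepsilon^{-2}$ † |
| $\ell_p$ ball, $2<p<\infty$ | $\varepsilon^{-1}$ | $\varepsilon^{-2+2/p}$ | $\varepsilon^{-2}$ † |
| Full-dimensional polytope | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

**Example 4.2.** The experiments in [1] use boxes. On $C=[-1,1]^n$, $n\ge3$, rule (A) needs order $\varepsilon^{-2}$ iterations even for a monotone affine mapping and a feasible starting point.

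Use the coordinates $y=x_1+ix_2$, $v=(x_3,\dots,x_{n-1})$ and $t=x_n-1$. Take $\lambda=1$, let $\delta=5\varepsilon$ be small, and set

$$\Gamma(y,v,t)=(i\delta y,0,-1),\qquad u_0=(1/2,0,0).$$

The origin of these coordinates is a Minty solution, so $\|u_k\|\le1/2$ by (6). The iterates have the form $u_k=(y_k,0,t_k)$, and

$$\vartheta_k=((1-i\delta)y_k,0,0),\qquad z_k=\big((1-\beta_k\delta^2-i\beta_k\delta)y_k,\ 0,\ (1-\beta_k)t_k\big).$$

The set $H_k$ is the epigraph of a convex, $\delta$-Lipschitz function of $y$ that vanishes at $0$. Either $u_{k+1}=z_k$ or $u_{k+1}$ lies on the graph of this function. By induction, $|t_k|\le\delta$ and $d(z_k,H_k)\le2\delta$.

The vector $z_k-u_{k+1}$ is normal to the epigraph, so its $y$-part has modulus at most $2\delta^2$. Therefore $|y_{k+1}|\ge|y_k|-3\delta^2$. For all $k\le1/(300\varepsilon^2)$ we obtain $|y_k|\ge1/4$ and $r_k\ge\delta|y_k|>\varepsilon$.

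## 5. Conclusions

In a fixed dimension $n\ge4$, with the parameters of Step 0, the $O(\varepsilon^{-2})$ bound for the first algorithm of [1] can be improved exactly when the convex body $C$ is strictly convex. The cap diameters measure the improvement, and it never reaches the order $\varepsilon^{-1}$ obtained by keeping $C$ in the projection. These statements count iterations and do not account for the cost of each projection.

Three questions are not settled here: whether the $\log\log$ gap can be closed for general bodies, what the orders are in dimensions two and three, and what the order of the farthest half-space rule is on strictly convex bodies when $\lambda L<L_0$.
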